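# A Volume Ratio Bound for Normalised SVMs: Bayes Optimal Rates for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the volume ratio between hypothesis space and version space bounds the generalisation error of the hard margin support vector machine (SVM). We assume that the feature vectors are normalised and labelled by a linear classifier. We also assume that their directions are those of a centred log-concave vector with at most 99% of its variance in any one direction. The constants depend neither on the dimension nor on the covariance, and the bound can be small when margin and dimension bounds are void. For a uniformly random target we show that the SVM is within a constant factor of the Bayes optimal error at every sample size $m$. Both expected errors are of order $\min_l(l/m+\sqrt{t_l})$, where $t_l$ is the share of the variance outside the first $l$ principal components. If either the normalisation or the assumption on the directions is dropped, the SVM can have error close to one while the volume ratio bound is close to zero.

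## 1 Introduction

The Bayesian account of linear classification rests on version space, the set of weight vectors consistent with the training sample. McAllester [17] showed that a classifier drawn at random from version space generalises if the relative volume of this set is not too small. The guarantee passes to the Bayes vote and to the centre of mass [9, 3]. The SVM is none of these classifiers, and its theory has instead been built on the margin and the dimension [5, 10].

Herbrich and Graepel [11] brought the two views together. They observed that the SVM on *normalised* feature vectors is the centre of the largest spherical cap in version space, and they bounded its error by the volume of that cap. They argued that the volume of all of version space is what matters, and that the margin is only a crude substitute for it. In high dimension, however, the cap is a negligible part of version space. Their argument therefore leaves open whether the SVM enjoys the full volume guarantee, and how far it falls behind the Bayes classifier.

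There is evidence from special models. For isotropic inputs, replica calculations give the maximum margin classifier and the Bayes classifier learning curves of the same order [21, 20]. Montanari et al. [18] computed the SVM error for Gaussian features when dimension and sample size grow proportionally. Cui et al. [7] used the replica method to derive decay exponents for power law spectra. Rigorous analyses also exist for strongly overparameterised models [6, 19]. For least squares interpolation there is a finite sample theory covering every covariance [2]. We know of no such theory that compares the SVM with the Bayes classifier.

In this paper we answer both questions for noise-free linear labels and a class of input distributions that we call regular. The class contains every centred log-concave distribution that is not dominated by a single direction. The dimension is unrestricted, and the lengths of the feature vectors may be altered arbitrarily. The main idea is to show that a ridge approximation of the target can be repaired, at little cost in norm, so that it meets *every* margin constraint. The SVM solution is then at least as short as the repaired vector, and we show that all such short solutions generalise.

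Section 2 recalls the known bounds and states our assumption. Section 3 contains the geometrical arguments, and Section 4 the main results. In Section 5 we show that neither the normalisation nor the regularity can simply be dropped.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The standard normal distribution function is $\Phi$, and $H_2$ is the binary entropy in nats.

## 2 Margin and Volume Bounds

Let $z=((\phi_1,y_1),\dots,(\phi_m,y_m))$ be drawn iid, with feature vectors $\phi_i\in\mathbb R^n$, $n\ge2$, and labels $y_i=\operatorname{sign}\langle w^*,\phi_i\rangle$. The generalisation error of $w$ is $R[w]=\mathbf P(y\langle w,\phi\rangle\le0)$. We call $w$ *feasible* if

$$y_i\langle w,\phi_i\rangle\ge|\phi_i|\qquad(i=1,\dots,m).\tag{1}$$

The *normalised SVM* returns the shortest feasible vector $\hat w$. Its normalised margin is $\Gamma=1/|\hat w|$. We write $\operatorname{vol}(z)$ for the fraction of the unit sphere occupied by version space. Equivalently, $\operatorname{vol}(z)$ is the probability that a standard Gaussian weight vector classifies $z$ correctly.

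The following two results serve for comparison.

**Theorem 1 (Margin and dimension bound [5, 10]).** *For an absolute constant $C$, with probability at least $1-\delta$,*
$$R[\hat w]\le \frac Cm\Big(\min\{n,\Gamma^{-2}\}+\ln\frac2\delta\Big).$$

**Theorem 2 (PAC-Bayesian bound [17]).** *With probability at least $1-\delta$, the average of $R[w]$ over version space is at most*
$$\frac1m\Big(\ln\frac1{\operatorname{vol}(z)}+2\ln m+\ln\frac1\delta+1\Big).$$

Our aim is a bound of the second kind for the single classifier $\hat w$.

**Definition 1 (Regularity).** The feature distribution is *$L$-regular* if, in some orthonormal basis,
$$\phi=\ell x,\qquad x=\Sigma^{1/2}\xi,\qquad \Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_n>0),\qquad\operatorname{tr}\Sigma=1,$$
where $\ell>0$ is any random variable, possibly dependent on $x$, and

* **(R1)** $\sigma_1\le1-1/L$;
* **(R2)** for every $k$, each $k$-dimensional orthogonal projection of $\xi$ has density at most $L^k$;
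* **(R3)** each two-dimensional orthogonal projection of $\xi$ has a density $p$ with $p(u)\le Le^{-|u|/L}$ everywhere and $p(u)\ge1/L$ for $|u|\le2/L$.

Conditions like (R3) are familiar from the learning of halfspaces [8].

**Lemma 1 (Log-concave distributions are regular).** *There is an absolute constant $L$ with the following property. If $x$ is centred and log-concave, with non-singular covariance whose largest eigenvalue is at most $0.99$ times its trace, then $\ell x$ is $L$-regular for every $\ell>0$.*

*Proof.* Rescale the covariance $\Sigma$ to have trace one. All projections of $\xi=\Sigma^{-1/2}x$ are isotropic and log-concave. By the slicing theorem of Klartag and Lehec [12], such a density on $\mathbb R^k$ is at most $C^k$. In the plane it is bounded below by an absolute constant on the disc of radius $1/9$ [16], and above by $Ce^{-c|u|}$ [13]. ∎

Since $\ell$ is arbitrary, centred elliptical distributions satisfying (R1) are covered, however heavy their tails. Mixtures of laws of $\xi$ satisfying (R2) and (R3) are covered as well.

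## 3 Geometrical Analysis

Throughout Sections 3 and 4 the distribution is $L$-regular. The letters $c,C$ denote positive constants that depend only on $L$ and may change from line to line. The factor $\ell$ affects none of (1), $R$ and $\operatorname{vol}$, so we work with $x$ in place of $\phi$.

Put $|w|_\Sigma=|\Sigma^{1/2}w|$ and $t_l=\sum_{j>l}\sigma_j$. Scale the target so that $\theta=\Sigma^{1/2}w^*$ is a unit vector, and let $f=\langle w^*,x\rangle=\langle\theta,\xi\rangle$. Every $w$ decomposes as
$$\Sigma^{1/2}w=\beta(w)\,\theta+\omega(w),\qquad\omega(w)\perp\theta .$$
The angle between $\Sigma^{1/2}w$ and $\theta$ is denoted by $\angle(w)$.

For $\lambda\ge0$ define the effective dimension and the approximation error,
$$\operatorname{df}(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda},\qquad 
r(\lambda)=\min_w\big\{|w-w^*|_\Sigma^2+\lambda|w|^2\big\}=\sum_j\frac{\lambda\theta_j^2}{\sigma_j+\lambda}.$$
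For an integer $1\le k<n$ let $\lambda_k$ solve $\operatorname{df}(\lambda_k)=k$. For $k\ge n$ let $\lambda_k=0$. The sequence $r(\lambda_k)$ is non-increasing. The link between the SVM and the volume will be the *critical dimension*
$$k^*=\min\big\{k\ge1:\ \sqrt{r(\lambda_k)}\le k/m\big\}.\tag{2}$$

We use two elementary facts about the set $\Delta_k=\{d\in[0,1]^n:\sum_jd_j=k\}$. First, each of its elements is a convex combination of indicator vectors of $k$-element sets. Second, for $2\le k\le n$,
$$\text{there is } d\in\Delta_k\text{ with }\ \sigma_j\ge t_{k-1}d_j/k\ \text{ for all }j.\tag{3}$$
Indeed, the numbers $\min\{1,k\sigma_j/t_{k-1}\}$ sum to at least $k$: either the first $k$ of them equal one, or those with $j\ge k$ already sum to $k$. Scaling them down gives $d$.

**Lemma 2 (Planar estimates).**

1. $c\,\angle(w)\le R[w]\le C\,\angle(w)$.
2. $cs\le\mathbf P(|f|\le s)\le Cs$ *for* $0<s\le1/L$.
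3. *If $\|B\|_{\rm HS}\le1$, then* $\mathbf E[\mathbf 1_{|f|\le s}\,e^{c|B\xi|}]\le C\min\{s,1\}$ *for* $0<s\le\infty$.
4. $\mathbf E[|B\xi|/|x|]\le C\|B\|_{\rm HS}$ *for every matrix $B$.*

*Proof.* Parts 1 and 2 follow by integrating (R3) over a double wedge and a strip. Part 3 follows in the same way when $|B\xi|=|\langle u,\xi\rangle|$ with $|u|\le1$. In general $|B\xi|^2$ is a convex combination of squares of such linear forms, and we apply Jensen's inequality to the convex function $t\mapsto\cosh(c\sqrt t)$.

For part 4, (R1) and (3) with $k=2$ show that $|x|^2$ is at least $1/(2L)$ times a convex combination of terms $\xi_i^2+\xi_j^2$ with $i\ne j$. Jensen's inequality and (R3) give $\mathbf E|x|^{-3/2}\le C$. Now apply Hölder's inequality and part 3 with $s=\infty$. ∎

**Lemma 3 (Small ball estimate).** *Let $k\ge2$, $d\in\Delta_k$ and $u\in\mathbb R^n$. Suppose that the projection of a random vector $Y$ onto each $(k-1)$-dimensional subspace orthogonal to $u$ has density at most $M^{k-1}$. Then, for an absolute constant $C_0$ and all $\varepsilon>0$,*
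$$\mathbf P\Big(\min_{t\in\mathbb R}\sum_jd_j(Y_j-tu_j)^2\le\frac{\varepsilon^2k}{M^2}\Big)\le(C_0\varepsilon)^{(k-1)/2}.$$

*Proof.* Write $d=\sum_Jp_J\mathbf 1_J$ with $|J|=k$. For each $J$ choose a $(k-1)$-dimensional subspace of $\mathbb R^J\cap u^\perp$. Let $U_J$ be $M/\sqrt k$ times the length of the projection of $Y$ onto it. The minimum in the statement is at least $(k/M^2)\sum_Jp_JU_J^2$.

The formula for the volume of a ball gives $\mathbf P(U_J\le t)\le(C't)^{k-1}$ with $C'$ absolute. Hence $\mathbf EU_J^{-(k-1)/2}\le2C'^{(k-1)/2}$. By Jensen's inequality the same bound holds for $\mathbf E(\sum_Jp_JU_J^2)^{-(k-1)/4}$. Markov's inequality completes the proof. ∎

We also need a theorem of Bobkov and Chistyakov [4]. If independent random vectors in $\mathbb R^p$ have densities bounded by $M_i^p$, then their sum has density bounded by $M^p$, where
$$M^{-2}=e^{-1}\sum_iM_i^{-2}.\tag{4}$$

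The next lemma is the heart of the argument. Its proof combines Maurey's sampling argument [22] with small ball estimates, in the spirit of the random rounding used for smallest singular values [14].

**Lemma 4 (A short feasible vector exists).** *There is $\eta=\eta(L)\in(0,1]$ with the following property. Let $k\ge2$ and $\tau=\eta k/m$, and suppose that $r(\lambda_k)\le\tau^2$. Then with probability at least $1-Ce^{-c\sqrt k}$ there is a feasible $w_1$ with*
$$\lambda_k|w_1|^2\le4,\qquad\beta(w_1)\ge1/\tau-2,\qquad|\omega(w_1)|\le2.$$

*Proof.* Put $\lambda=\lambda_k$. Let $w_0$ attain $r(\lambda)$, so that $|w_0-w^*|_\Sigma\le\tau$ and $\sqrt\lambda|w_0|\le\tau$. Define
$$A=\Sigma(\Sigma+\lambda)^{-1},\qquad g=A^{1/2}\xi=(\Sigma+\lambda)^{-1/2}x,\qquad a=\langle w_0-w^*,x\rangle.\tag{5}$$
If $k\ge n$, then $\lambda=0$ and a large multiple of $w^*$ serves as $w_1$. So let $k<n$. The diagonal of $A$ then lies in $\Delta_k$.

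To each example we attach a size $q$, a scaled distance $b$ from the decision boundary, and a vector $\zeta$:
$$q=\Big\lceil|x|+\frac{|g|}{\sqrt k}+\frac{|a|}\tau\Big\rceil,\qquad b=\frac{|f|}{\tau q},\qquad\zeta=\frac{yg}q .$$
Note that $|\zeta|\le\sqrt k$. Also $q\le1+3|B\xi|$ for a matrix $B$ with $\|B\|_{\rm HS}\le1$. Lemma 2(3) therefore gives
$$\mathbf P(b\le s,\ q=j)\le Cs\tau e^{-cj}\qquad(s>0,\ j\ge1).\tag{6}$$

*Step 1: duality.* We shall show that, with the stated probability, every probability vector $\alpha\in\mathbb R^m$ satisfies
$$\sum_i\alpha_ib_i+\Big|\sum_i\alpha_i\zeta_i\Big|\ge1.\tag{7}$$
Given (7), the minimax theorem yields $v$ with $|v|\le1$ and $b_i+\langle v,\zeta_i\rangle\ge1$ for all $i$. Set $w_1=w_0/\tau+(\Sigma+\lambda)^{-1/2}v$. Then
$$y_i\langle w_1,x_i\rangle=q_i\big(b_i+\langle v,\zeta_i\rangle\big)+y_ia_i/\tau\ge q_i-|a_i|/\tau\ge|x_i|.$$
Moreover $\sqrt\lambda|w_1|\le2$ and $|w_1-w^*/\tau|_\Sigma\le2$. These inequalities give the lemma.

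*Step 2: few examples are near the boundary.* Let $Q_i=q_i^2\mathbf 1_{b_i\le6}$, and let $\mathcal E$ be the event $\sum_iQ_i\le\sqrt\eta\,k$. By (6), some $Q_i$ exceeds $k$ with probability at most $Cke^{-c\sqrt k}$.

Take $t=c/(2\sqrt k)$, with $c$ as in (6). Then
$$\mathbf E\big[e^{tQ_i\mathbf 1_{Q_i\le k}}\big]-1\le\sum_{j\le\sqrt k}tj^2e^{cj/2}\cdot C\tau e^{-cj}\le Ct\tau .$$
So the truncated sum exceeds $\sqrt\eta\,k$ with probability at most $\exp(-tk(\sqrt\eta-C\eta))$. For any sufficiently small fixed $\eta$ we obtain $\mathbf P(\mathcal E^c)\le Ce^{-c\sqrt k}$.

*Step 3: sampling.* Suppose that $\mathcal E$ holds and $\alpha$ violates (7). Draw $k$ indices independently from $\alpha$, and let $N_i$ count the draws of $i$. Over these draws,
$$\mathbf E\sum_iN_ib_i\le k,\qquad\mathbf E\Big|\sum_iN_i\zeta_i\Big|^2\le2k^2 .$$
By Markov's inequality there exist non-negative integers $N_i$ with sum $k$ such that
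$$\sum_iN_ib_i\le3k,\qquad\Big|\sum_iN_i\zeta_i\Big|\le2k.\tag{8}$$
The indices with $b_i\le6$ carry at least $k/2$ of this count. The Cauchy–Schwarz inequality and $\mathcal E$ then give
$$\sum_{i:\,q_i\le\sqrt k}(N_i/q_i)^2\ge\frac k{4\sqrt\eta}.\tag{9}$$

*Step 4: one configuration.* Fix counts $N_i$ with support $T$, and values $q_i=j_i$ for $i\in T$, such that (9) holds. Define measures on $\mathbb R^n$ by
$$\mu_j(S)=\mathbf E\big[e^{-b}\,\mathbf 1_{q=j}\,\mathbf 1_{y\xi\in S}\big].$$
By (6), $\mu_j$ has mass at most $C_1\tau j^{-2}$, for some $C_1=C_1(L)\ge1$.

Let $F\perp\theta$ have dimension $k-1$. Condition (R2), applied to $F\oplus\mathbb R\theta$, shows that the projection of $\mu_j$ onto $F$ has density at most
$$L^k\int e^{-|u|/(\tau j)}\,du=2\tau jL^k .$$
Divide $\mu_j$ by $C_1\tau j^{-2}$, and add a multiple of the standard Gaussian measure to obtain a probability measure $\nu_j$. Then $\mu_j\le C_1\tau j^{-2}\nu_j$. For $j\le\sqrt k$, the projection of $\nu_j$ onto any such $F$ has density at most $2k^{3/2}L^k+1\le C^{k-1}$.

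Let $Y_i\sim\nu_{j_i}$ be independent, and put $Y=\sum_{i\in T}(N_i/j_i)Y_i$. By (4) and (9), $Y$ satisfies the hypothesis of Lemma 3 with $u=\theta$ and $M=C\eta^{1/4}/\sqrt k$. The summands with $j_i>\sqrt k$ do no harm, because convolution cannot increase the maximum of a density. Hence
$$\mathbf P\big(|A^{1/2}Y|\le2k\big)\le(C\eta^{1/4})^{(k-1)/2}.$$
The indicator of the first inequality in (8) is at most $e^{3k}\prod_{i\in T}e^{-b_i}$. So the probability that $q_i=j_i$ on $T$ and that (8) holds is at most
$$e^{3k}\,(C\eta^{1/4})^{(k-1)/2}\prod_{i\in T}C_1\tau j_i^{-2}.$$

*Step 5: all configurations.* Each support $T$ carries at most $2^k$ count vectors. Summing the last product over all $T$ and all $(j_i)$ gives at most $(1+2C_1\tau)^m\le e^{2C_1\eta k}$. Thus the probability that $\mathcal E$ holds and (7) fails is at most
$$\big(2e^{3+2C_1\eta}\big)^k(C\eta^{1/4})^{(k-1)/2}.$$
Here $C$ and $C_1$ do not depend on $\eta$, and $(k-1)/2\ge k/4$. For small $\eta=\eta(L)$ the expression is therefore at most $e^{-k}$. ∎

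We next show that short feasible vectors cannot cross a certain surface around the target. As in margin based localisation [1], it suffices to look at a thin band around the decision boundary.

**Lemma 5 (A barrier for short feasible vectors).** *There is $K=K(L)\ge10$ with the following property. Under the assumptions of Lemma 4, suppose that $h=Kk/m\le1/L$. Then with probability at least $1-2e^{-k}$ no feasible $w$ satisfies*
$$\lambda_k|w|^2\le4\quad\text{and}\quad h\,\beta(w)=1+|\omega(w)|.\tag{10}$$

*Proof.* We keep the notation (5). For $w$ satisfying (10) put
$$\rho=1+|\omega(w)|,\qquad\gamma=1/\rho,\qquad\bar\omega=\omega(w)/\rho,\qquad U_w=\gamma|x|-y\langle\bar\omega,\xi\rangle .$$
Then $\gamma+|\bar\omega|=1$. The constraint (1) for one example reads
$$U_w\le|f|/h.\tag{11}$$

Condition on the band $\mathcal B=\{|f|\le s\}$, where $s\le1/L$. Lemma 2 gives
$$\mathbf E[U_w^2\mid\mathcal B]\le C,\qquad\mathbf E[|x|^2\mid\mathcal B]\le C,\qquad\mathbf E[|g|^2\mid\mathcal B]\le Ck .$$
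Since $\bar\omega\perp\theta$, the lower bound in (R3) gives $\mathbf E[(-y\langle\bar\omega,\xi\rangle)_+\mid\mathcal B]\ge c|\bar\omega|$. It also gives $\mathbf E[|\xi_j|\mid\mathcal B]\ge c(1-\theta_j^2)^{1/2}$. Using $|x|\ge\sum_j\sigma_j|\xi_j|$ and (R1), we get
$$\mathbf E[|x|\mid\mathcal B]\ge c\sum_j\sigma_j(1-\theta_j^2)\ge c/L .$$
Consequently
$$\mathbf E[(U_w)_+\mid\mathcal B]\ge\max\{c|\bar\omega|,\ c\gamma-C|\bar\omega|\},$$
and the right-hand side is bounded below by a positive constant. By the Paley–Zygmund inequality there is $c_1=c_1(L)\in(0,1)$, independent of $s$ and $w$, with
$$\mathbf P(U_w\ge2c_1\mid\mathcal B)\ge2c_1.\tag{12}$$
Now fix $s=c_1h$.

To make (12) uniform in $w$ on the sample, write
$$\langle\bar\omega,\xi\rangle=\langle v,g\rangle+a/h,\qquad v=(\Sigma+\lambda)^{1/2}\big(w-\beta(w)w_0\big)/\rho .$$
The term $a/h$ does not depend on $w$. Since $\tau\le h/10$,
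$$|v|\le\frac{|\omega(w)|+2+2\tau\beta(w)}\rho\le3 .$$

For large $K$, Chernoff's bound shows that with probability at least $1-e^{-k}$ the band contains $N\ge cKk$ examples. Condition on which examples these are. Let $\chi$ be the ramp function that rises from $0$ at $c_1$ to $1$ at $2c_1$. Symmetrisation and the contraction inequality give
$$\mathbf E\sup_w\Big(\mathbf E[\chi(U_w)\mid\mathcal B]-\frac1N\sum_{i\in\mathcal B}\chi(U_{w,i})\Big)\le C\sqrt{k/N}.$$
For large $K$ this is at most $c_1/2$. By McDiarmid's inequality the supremum is at most $c_1$, except with probability $e^{-c_1^2N/2}\le e^{-k}$.

On this event, (12) shows that every $w$ satisfying (10) has an example in the band with $U_{w,i}>c_1\ge|f_i|/h$. That example violates (11). ∎

Finally, the same critical dimension limits the volume of version space. The proof splits the Gaussian measure into a small ball term and an approximation term, as is customary for Gaussian priors [23].

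**Lemma 6 (Volume of version space).** $\mathbf E\operatorname{vol}(z)\le Ce^{-ck^*}$.

*Proof.* We may assume $k=k^*-1\ge2$. Put $\lambda=\lambda_k$ and $\varepsilon=k/(2m)$. By (2) we have $r(\lambda)>4\varepsilon^2$. In particular $\lambda>0$ and $\varepsilon<1/2$. For a standard Gaussian vector $G$,
$$\mathbf E\operatorname{vol}(z)=\mathbf E(1-R[G])^m .$$
Outside the cone $\{|\omega|\le\varepsilon\beta\}$, Lemma 2(1) gives $R[G]\ge c\varepsilon$. This region contributes at most $e^{-ck}$. We split the cone into two parts.

Since $\sigma_j\ge\lambda\sigma_j/(\sigma_j+\lambda)$,
$$|\omega(G)|^2\ge\lambda\min_t\sum_j\frac{\sigma_j}{\sigma_j+\lambda}(G_j-tw_j^*)^2 .$$
By Lemma 3, $\mathbf P(|\omega(G)|\le c_2\sqrt{\lambda k})\le e^{-k}$ for a small absolute constant $c_2$.

The rest of the cone lies in the closed convex set
$$D=\{w:\ |\omega(w)|\le\varepsilon\beta(w),\ \ \varepsilon\beta(w)\ge c_2\sqrt{\lambda k}\}.$$
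For $w\in D$ we have $|w/\beta-w^*|_\Sigma\le\varepsilon$. The definition of $r$ then gives $\lambda|w|^2/\beta^2\ge3\varepsilon^2$, and hence $|w|^2\ge3c_2^2k$. So $D$ lies in a halfspace at distance $c_2\sqrt{3k}$ from the origin, and its Gaussian measure is at most $e^{-3c_2^2k/2}$. ∎

## 4 A Volume Ratio Bound for SVMs

We first bound the error in terms of the distribution. The hard margin SVM has no parameter, yet it obeys the bound belonging to the best ridge level $\lambda$.

**Theorem 3 (Spectral bound).** *For every $L$-regular distribution, every linear target and every $\delta\in(0,1)$, with probability at least $1-\delta$ the normalised SVM satisfies*
$$\max\{R[\hat w],\,\Gamma\}\le\frac Cm\Big(k^*+\ln^2\frac2\delta\Big).$$
*Moreover,*
$$\frac{k^*}m\le\frac1m+\inf_{\lambda\ge0}\Big\{\frac{\operatorname{df}(\lambda)}m+\sqrt{r(\lambda)}\Big\}.\tag{13}$$

*Proof.* Let $k=\lceil k^*/\eta+C\ln^2(2/\delta)\rceil$. Then $\sqrt{r(\lambda_k)}\le k^*/m\le\eta k/m=\tau$. If $h=Kk/m>1/L$, the claim is trivial. Otherwise Lemmas 4 and 5 both hold with probability at least $1-\delta$.

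The feasible vectors with $\lambda_k|w|^2\le4$ form a convex set. It contains $w_1$, and therefore also the shortest feasible vector $\hat w$. By Lemma 5 the continuous function $h\beta(w)-1-|\omega(w)|$ has no zero on this set. At $w_1$ it is at least $h/\tau-2h-3>0$. So it is positive at $\hat w$, which gives
$$\tan\angle(\hat w)<h,\qquad|\hat w|\ge\beta(\hat w)>1/h .$$
The first claim now follows from Lemma 2(1).

For (13), fix $\lambda$ and put $k'=\lceil\operatorname{df}(\lambda)+m\sqrt{r(\lambda)}\rceil$. Then $\lambda_{k'}\le\lambda$, so $k'$ satisfies the condition in (2). ∎

Our main result replaces $k^*$ by a quantity that depends on the training sample alone.

**Theorem 4 (Volume ratio bound).** *For every $L$-regular distribution, every linear target and every $\delta\in(0,1)$, with probability at least $1-\delta$ the normalised SVM satisfies*
$$R[\hat w]\le\frac Cm\Big(\ln\frac1{\operatorname{vol}(z)}+\ln^2\frac2\delta\Big).$$
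*The constant $C$ depends only on $L$. It is absolute for the log-concave distributions of Lemma 1.*

*Proof.* By Lemma 6 and Markov's inequality, $\operatorname{vol}(z)\le2Ce^{-ck^*}/\delta$ with probability at least $1-\delta/2$. On this event $k^*\le C(\ln(1/\operatorname{vol}(z))+\ln(2/\delta))$. Insert this into Theorem 3, applied with $\delta/2$. ∎

The centre of the largest cap is thus credited with the volume of the whole version space. Two classifiers that share an upper bound could still perform very differently. The next theorem excludes this under the uniform prior.

**Theorem 5 (Bayes optimality up to a constant).** *Let the distribution be $L$-regular. Let the direction of the target be uniform on the sphere and independent of $(\ell,x)$. Let $R_{\rm Bayes}(m)$ be the least expected error attainable by any learning rule from $m$ examples. Then for all $m\ge1$,*
$$c\,\varepsilon_m\le R_{\rm Bayes}(m)\le\mathbf ER[\hat w]\le C\,\varepsilon_m,\qquad\varepsilon_m=\min_{0\le l\le n}\Big(\frac lm+\sqrt{t_l}\Big).$$

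*Proof.* Represent the target by a standard Gaussian vector $W$.

*Upper bound.* With $A=\Sigma(\Sigma+\lambda)^{-1}$ we have $\sqrt{r(\lambda)}=|(\lambda A)^{1/2}W|/|\Sigma^{1/2}W|$. Lemma 2(4), applied to the Gaussian distribution, gives $\mathbf E\sqrt{r(\lambda)}\le C\sqrt{\lambda\operatorname{df}(\lambda)}$.

For $1\le l\le n$ choose $\lambda=t_l/l$. Then $\operatorname{df}(\lambda)\le2l$ and $\lambda\operatorname{df}(\lambda)\le2t_l$. Integrating Theorem 3 over $\delta$ and using (13) yields $\mathbf ER[\hat w]\le C(l/m+\sqrt{t_l})$. The case $l=0$ is trivial.

*Lower bound.* We use a local version of Fano's method. The isotropic case is due to Long [15]. Any classifier can be replaced by a nearly closest linear classifier, which at most doubles its error up to an arbitrarily small term. So it suffices to consider rules that return a vector $\tilde w$.

Fix $2\le k\le n$, put $s=\min\{k/m,\sqrt{t_{k-1}/2}\}$, and take $d$ from (3). The diagonal matrix $D$ with entries $s^2d_j/(k\sigma_j)$ satisfies $D\preceq I/2$ and $\operatorname{tr}D\Sigma=s^2$. Write
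$$W=W'+D^{1/2}G,$$
with $W'\sim N(0,I-D)$ and $G\sim N(0,I)$ independent. We reveal $W'$ and all pairs $(\ell_i,x_i)$ to the learner.

Given $x$, the variable $\langle W',x\rangle$ has density at most $1/|x|$. Also $\int H_2(\Phi(u))\,du<\infty$. Hence the conditional mutual information $\mathcal I$ between $G$ and the labels satisfies
$$\mathcal I\le m\,\mathbf EH_2\Big(\Phi\Big(\frac{\langle W',x\rangle}{|D^{1/2}x|}\Big)\Big)\le Cm\,\mathbf E\frac{|D^{1/2}x|}{|x|}\le Cms\le Ck,$$
where we used Lemma 2(4).

Let $\mathcal S$ be the event $\min_t|W-t\tilde w|_\Sigma\le\varepsilon s$. Note that
$$\Sigma^{1/2}W=\Sigma^{1/2}W'+\frac s{\sqrt k}\operatorname{diag}(d)^{1/2}G .$$
Suppose that $G$ were independent of $\tilde w$ given the revealed variables. Discarding the coordinates with $d_j=0$ and applying Lemma 3 to a translate of $G$, we would get $\mathbf P(\mathcal S)\le(C_0\varepsilon)^{(k-1)/2}$. The data processing inequality for relative entropy therefore gives, under the true joint law,
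$$\mathbf P(\mathcal S)\le\frac{\mathcal I+\ln2}{\frac{k-1}2\ln\frac1{C_0\varepsilon}}\le\frac14$$
for a small $\varepsilon=\varepsilon(L)$.

Since $\mathbf P(|W|_\Sigma>2)\le1/4$, we have $\sin\angle(\tilde w)\ge\varepsilon s/2$ with probability at least $1/2$. Lemma 2(1) gives $R_{\rm Bayes}(m)\ge cs$.

It remains to choose $k$. Let $l_0$ be the least $l\ge1$ with $\sqrt{t_l}\le l/m$, so that $\varepsilon_m\le2l_0/m$. If $l_0\ge2$, the choice $k=l_0$ gives $s\ge l_0/(3m)$. If $l_0=1$, the choice $k=2$ and (R1) give $s\ge c/m$. ∎

As an illustration, let $\sigma_j\propto j^{-\alpha}$ with $\alpha>1$, and let $n\ge m$. With constants depending also on $\alpha$, Theorem 5 shows that the SVM and the Bayes classifier both have error of order
$$m^{-(\alpha-1)/(\alpha+1)}.$$
For $\alpha>3$ this is $o(m^{-1/2})$, and Theorem 3 shows that $\Gamma^{-2}>m$ with probability tending to one. Theorem 1 is then void, and so is the cap bound of [11].

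For a fixed target with $\theta_j^2\propto j^{-1-2\alpha\kappa}$, where $0<\kappa\ne1/2$, Theorem 3 gives error $O(m^{-\alpha\bar\kappa/(1+\alpha\bar\kappa)})$ with $\bar\kappa=\min\{\kappa,1/2\}$. This is the exponent that the replica calculation of [7] predicts for Gaussian features.

## 5 The Role of Normalisation

One might hope that Theorem 4, like Theorem 2, holds with no assumptions. We now show that it fails completely if either the normalisation or the regularity is removed.

**Theorem 6 (Both hypotheses are needed).** *Let $\varepsilon>0$. For all sufficiently large $m$, in each of the following two settings there are a distribution and a linear target for which, with probability at least $1-\varepsilon$,*
$$\ln\frac1{\operatorname{vol}(z)}\le\varepsilon m\qquad\text{and the SVM has error at least }1-\varepsilon.$$

1. *The distribution is $L$-regular, with Gaussian $\xi$ and an absolute $L$, but the SVM is trained without normalisation, that is, under the constraints $y_i\langle w,\phi_i\rangle\ge1$.*
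2. *All feature vectors have unit length, but no regularity is required.*

*Proof.* (1) Let $x=(u,\sqrt{t/N}\,\xi')$, where $u\in\mathbb R^2$ and $\xi'\in\mathbb R^N$ are independent and standard Gaussian. Let $w^*=(1,0,1,\dots,1)$. No direction carries more than half of the variance, so $L$ is absolute. The label is $y=\operatorname{sign}(u^{(1)}+\sqrt t\,\nu)$, with $\nu$ standard normal and independent of $u$.

Put $\phi=x/b$, where $b=B$ if $yu^{(1)}<0$ and $b=1$ otherwise. Choose $B=B(t)$ so large that $\mathbf E[byu^{(1)}]<0$. The SVM constraints become $y_i\langle w,x_i\rangle\ge b_i$.

Fix $t$ and $m$, and let $N\to\infty$. The Gram matrix of the training points and one test point converges in probability to $(\langle u_i,u_j\rangle+t\delta_{ij})$. The SVM coefficients and $\operatorname{vol}(z)$ are continuous functions of a positive definite Gram matrix. In the limit the SVM therefore predicts $\operatorname{sign}\langle v,u\rangle$, where $v\in\mathbb R^2$ minimises
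$$t|v|^2+\sum_i(b_i-y_i\langle v,u_i\rangle)_+^2 ,$$
and
$$\operatorname{vol}(z)=\mathbf E_{G\sim N(0,I_2)}\prod_i\Phi\big(y_i\langle G,u_i\rangle/\sqrt t\big).$$

As $m\to\infty$, the vector $v$ converges to the minimiser of $J(v)=\mathbf E(b-y\langle v,u\rangle)_+^2$. This function is strictly convex, coercive and even in $v^{(2)}$. Its derivative in $v^{(1)}$ at the origin is $-2\mathbf E[byu^{(1)}]>0$. So the minimiser is a negative multiple of $(1,0)$, and the error tends to $\mathbf P(yu^{(1)}>0)\ge1-\sqrt t$.

For the volume, restrict $G$ to a small fixed square around $(1,0)$. Jensen's inequality and the law of large numbers give
$$\limsup_m\frac1m\ln\frac1{\operatorname{vol}(z)}\le\mathbf EH_2\big(\Phi(u^{(1)}/\sqrt t)\big)+\sqrt t\le C\sqrt t .$$
Choose first $t$ small, then $m$ large, then $N$ large.

(2) Let $e,e',e_1,\dots,e_N$ be orthonormal, with $N=m^3$. Put $s=1/(2m)$ and $p=(\ln m)/m$. Draw a uniform label $y$ and a uniform index $j$, and set
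$$y\phi=\begin{cases}(e+e_j)/\sqrt2&\text{with probability }1-p,\\[2pt] s(e_j-e)\pm\sqrt{1-2s^2}\,e'&\text{with probability }p/2\text{ for each sign.}\end{cases}$$
These are unit vectors, and $w^*=e+2\sum_je_j$ labels them correctly. Call the two kinds of example common and rare. With probability tending to one, the sampled indices are distinct, both rare signs occur, and there are at most $2\ln m$ rare examples.

Eliminate the coordinates along the $e_j$. The components $v=\langle\hat w,e\rangle$ and $v'=\langle\hat w,e'\rangle$ then minimise
$$v^2+v'^2+\sum_{\rm common}(\sqrt2-v)_+^2+\sum_{\rm rare}\Big(v+\frac{1\mp\sqrt{1-2s^2}\,v'}s\Big)_+^2 .$$
For $v\ge0$ and any $v'$, the derivative in $v$ is at least $2/s-2\sqrt2\,m>0$. Hence $v<0$, and every common test point with an unseen index is misclassified. The error tends to one.

Now let $T=\sqrt{2\ln m}$. A Gaussian vector $G$ is consistent with the sample whenever

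* $\langle G,e\rangle\in[T,T+1]$ and $|\langle G,e'\rangle|\le s$;
* $\langle G,e_j\rangle>-T$ for the indices of the common examples;
* $\langle G,e_j\rangle>T+2$ for the indices of the rare examples.

These events are independent, and their joint probability is at least $\exp(-C\ln^2m)$. ∎

In the first setting Theorem 4 applies to the very same training samples. Normalising them therefore brings the error from at least $1-\varepsilon$ down to $O(\varepsilon)$, although version space does not change. For regular data this gives the advice of [11] a precise meaning:

> Normalisation guarantees that the SVM inherits the volume ratio bound.

## 6 Conclusion

For regular distributions and noise-free linear labels, the normalised hard margin SVM satisfies the volume ratio bound in every dimension. Under the uniform prior it is Bayes optimal up to a constant factor at every sample size, and the common learning curve can be read off the spectrum. We have not optimised the constants or the confidence term $\ln^2(2/\delta)$. Feature vectors produced by a non-linear kernel need not be regular, and Theorem 6 shows that an extension to them will require some other assumption.
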